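# A Short Proof of the Aujol–Dossal–Fort–Moulines Theorem on Perturbed FISTA-based Algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

FISTA (Beck and Teboulle, 2009) minimizes a sum $F=f+g$ of two convex functions on $\mathbb R^p$, where $\nabla f$ is Lipschitz, by taking proximal-gradient steps from extrapolated points. The extrapolation is governed by a sequence $\{t_n\}$. Aujol, Dossal, Fort and Moulines (2019) take $t_n=((n+a-1)/a)^d$, with $d\in(0,1]$ and $a$ large enough, and replace the gradient by a random and possibly biased estimate. Their main result, Theorem 5, assumes that $F$ has a minimizer and that the bias and the variance decay fast enough. It gives, almost surely, the rate $O(n^{-2d})$ for the values of $F$ at the iterates and the rate $o(n^{-1-d})$ at weighted averages. When the domain of $g$ is bounded, it also gives two estimates on the increments and the convergence of the iterates.

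The original proof treats the values, the increments and the distance to a minimizer through three separate recursions, each with its own analysis of the noise. It relies on two intermediate theorems and thirteen lemmas and propositions. Later work covers related settings. For $g=0$ and unbiased errors, Attouch et al. (2024, Theorem 4.1) obtain summability and little-$o$ rates, and they obtain convergence of the iterates under a stronger condition on the noise. The closest work is Salzo (2025), who proves convergence of the iterates for composite problems with unbiased noise and without a bounded domain. That proof extends the energy-difference argument of Jang and Ryu (2025) and Boţ et al. (2025). It combines a Bihari–LaSalle inequality, the Robbins–Siegmund theorem, an averaging lemma and a stochastic Opial lemma. To reach the whole of Theorem 5 by that argument, one must also handle the bias and add a second energy estimate for the increments.

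The contribution of this paper is a proof of the whole theorem from one energy inequality, one supermartingale and one extraction of a subsequence. The energy is a convex combination of two copies of the classical FISTA energy, one centered at a minimizer and the other at the previous iterate. It dissipates the values and the increments together, and this forces it to tend to zero for a suitable minimizer. All the conclusions follow at once, with no second recursion, moment bound on the iterates, Gronwall-type inequality, averaging lemma or Opial lemma. Under the remaining assumptions of Theorem 5, the proof also removes the boundedness of the domain and improves $O(n^{-2d})$ to $o(n^{-2d})$. It uses the finite dimension and the inequality $\sup_n(t_n-t_{n-1})<1/2$. Both hold in Theorem 5, but the Hilbert space setting and the critical parameters of Salzo (2025) are not covered.

The simplification comes from the way known ingredients are combined. The one-step inequality is classical, and its two centers are used one after the other by Chambolle and Dossal (2015) and Attouch and Peypouquet (2016). The latter also deduce little-$o$ rates from the divergence of the harmonic series. Energies that dissipate both value and velocity appear in continuous time in Attouch et al. (2018). The comparison with an exact step is taken from Atchadé et al. (2017) and Aujol et al. (2019), and the normalization of the supermartingale from Robbins and Siegmund (1971). Centering at a cluster point is the usual argument for Fejér monotone sequences, and the affine dependence of the energy on its center also underlies the proof of Jang and Ryu (2025).

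Section 2 fixes the setting, and Section 3 states the energy inequality for arbitrary perturbations. Section 4 states the result for random perturbations and derives Theorem 5 of Aujol et al. (2019) from it as Corollary 3. Section 5 translates the noise condition into Monte Carlo batch sizes. The remaining proofs are in Appendix A.

## 2 Assumptions and Algorithm

The labels H1 to H5 match those of Aujol et al. (2019).

**H1.** *$g:\mathbb R^p\to[0,+\infty]$ is proper, convex and lower semicontinuous, with domain $\Theta$. $f:\mathbb R^p\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.*

**H2.** *The set $\mathcal L$ of minimizers of $F=f+g$ is not empty.*

Write $\overline F=F-\min F$ and $\mathrm{Prox}_{\gamma,g}(x)=\operatorname{argmin}_y\{2\gamma g(y)+\|y-x\|^2\}$.

> **Input:** a point $\theta_0=\vartheta_0\in\Theta$, a step $\gamma>0$ with $\gamma L\le1$, and numbers $t_n\ge1$ with $t_0=1$.
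>
> **For** $n\ge0$, given an estimate $G_{n+1}$ of $\nabla f(\vartheta_n)$, set
> $$\theta_{n+1}=\mathrm{Prox}_{\gamma,g}(\vartheta_n-\gamma G_{n+1}),\tag{1}$$
> $$\vartheta_{n+1}=\theta_{n+1}+\frac{t_n-1}{t_{n+1}}(\theta_{n+1}-\theta_n).\tag{2}$$

The error and the rescaled error are
$$\eta_{n+1}=G_{n+1}-\nabla f(\vartheta_n),\qquad e_{n+1}=\gamma t_n\eta_{n+1}.$$
Define also
$$\Delta_{n+1}=\theta_n+t_n(\theta_{n+1}-\theta_n),\qquad \overline\Delta_n=\theta_n+t_n\Big(\mathrm{Prox}_{\gamma,g}\big(\vartheta_n-\gamma\nabla f(\vartheta_n)\big)-\theta_n\Big).$$
Thus $\overline\Delta_n$ is the value that $\Delta_{n+1}$ would take if $G_{n+1}$ were exact. For $n\ge1$,
$$\Delta_n-\theta_{n-1}=t_{n-1}(\theta_n-\theta_{n-1}),\qquad \Delta_n-\theta_n=(t_{n-1}-1)(\theta_n-\theta_{n-1})=t_n(\vartheta_n-\theta_n).\tag{3}$$

The original theorem involves the next two assumptions. The first is listed for comparison and is never used here.

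**H3.** *The domain $\Theta$ is a bounded set.*

**H4.** *$t_n=((n+a-1)/a)^d$ for $n\ge1$, where either $0<d<1/2$ and $a>1$, or $1/2\le d\le1$ and $a>(2d)^{1/d}$.*

The argument needs only the following consequence of H4, which is checked in the proof of Corollary 3.

**H4′.** *There is $\lambda\in(0,1/2]$ such that $0\le t_n-t_{n-1}\le\frac12-\lambda$ for all $n\ge1$.*

## 3 Perturbed FISTA-based algorithms: one energy inequality

No probability is involved in this section. For $n\ge1$ and $\theta\in\mathbb R^p$, set
$$V_n(\theta)=2\gamma t_{n-1}^2\overline F(\theta_n)+(1-\lambda)\|\Delta_n-\theta\|^2+\lambda\|\Delta_n-\theta_{n-1}\|^2,\tag{4}$$
$$W_n=2\gamma t_{n-1}^2\overline F(\theta_n)+\|\Delta_n-\theta_{n-1}\|^2=t_{n-1}^2\Big(2\gamma\overline F(\theta_n)+\|\theta_n-\theta_{n-1}\|^2\Big).\tag{5}$$
Both quantities are nonnegative, and they are finite because $\theta_n\in\Theta$. The next result is proved in Section A.2.

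**Proposition 1.** *Assume H1, H2 and H4′. Let $n\ge1$, $\theta_\star\in\mathcal L$ and $u_n=(1-\lambda)\theta_\star+\lambda\theta_n$. Whatever the errors are,*
$$V_{n+1}(\theta_\star)+\lambda\frac{W_n}{t_{n-1}}\le V_n(\theta_\star)-2\langle e_{n+1},\overline\Delta_n-u_n\rangle+2\|e_{n+1}\|^2,\tag{6}$$
$$\|\overline\Delta_n-u_n\|^2\le V_n(\theta_\star).\tag{7}$$

By (7), the energy itself controls the vector that multiplies the error in (6). This is why no prior bound on the iterates is required.

## 4 Case of random perturbations

Let $\mathcal F_n$ be the $\sigma$-field generated by $\theta_0,G_1,\dots,G_n$. The noise model of Aujol et al. (2019), together with the summability condition of their Theorem 5, reads as follows.

**H5.** *$\eta_n=\epsilon_n+\xi_n$, where $\{\epsilon_n\}$ and $\{\xi_n\}$ are adapted to $\{\mathcal F_n\}$ and $\{\epsilon_n\}$ is a martingale difference sequence. For some nonnegative constants $\mathsf a,\mathsf b,C_\epsilon,C_\xi$ and all $n\ge1$,*
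$$\mathbb E\big[\|\epsilon_{n+1}\|^2\,\big|\,\mathcal F_n\big]\le C_\epsilon n^{-2\mathsf a}\ \text{ a.s.},\qquad \mathbb E\|\xi_n\|^2\le C_\xi n^{-2\mathsf b}.$$
*Moreover, $\sum_n\big(C_\epsilon n^{2(d-\mathsf a)}+C_\xi n^{d-\mathsf b}\big)<\infty$.*

Here too a weaker condition is enough.

**H5′.** *$\eta_{n+1}$ is square integrable for each $n\ge1$, and $\sum_{n\ge1}\beta_n<\infty$ a.s., where*
$$\beta_n=\big\|\mathbb E[e_{n+1}\,|\,\mathcal F_n]\big\|+2\,\mathbb E\big[\|e_{n+1}\|^2\,\big|\,\mathcal F_n\big].$$

**Theorem 2.** *Assume H1, H2, H4′ and H5′. There is an $\mathcal L$-valued random variable $\theta_\infty$ such that, almost surely,*
$$\sum_{n\ge1}\frac{W_n}{t_{n-1}}<\infty,\qquad W_n\to0,\qquad \theta_n\to\theta_\infty,\qquad\overline\Delta_n\to\theta_\infty.$$

Section A.3 contains the proof. The following corollary includes every assertion of Theorem 5 of Aujol et al. (2019). In that theorem, the two sequences in (ii) are only asserted to be bounded, and H3 is required for the statements on the increments and for the convergence of $\theta_n$.

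**Corollary 3** (of Theorem 2)**.** *Assume H1, H2, H4, and either H5 or H5′. Then, almost surely:*

*(i) $\sum_n n^d\,\overline F(\theta_n)<\infty$ and $\sum_n n^d\|\theta_n-\theta_{n-1}\|^2<\infty$;*

*(ii) $n^{2d}\,\overline F(\theta_n)\to0$ and $n^d\|\theta_{n+1}-\theta_n\|\to0$;*

*(iii) $\sup_n\|\overline\Delta_n\|<\infty$, and $\theta_n$ converges to an $\mathcal L$-valued random variable;*

*(iv) $\overline F(z_n)=o(n^{-(d+1)})$, where $s_n=\sum_{k=\lfloor n/2\rfloor}^nk^d$ and $z_n=s_n^{-1}\sum_{k=\lfloor n/2\rfloor}^nk^d\theta_k$.*

*Proof.* In both cases of H4, $a>\max(1,2d)$. We have $t_1=t_0$, and the derivative of $x\mapsto((x+a-1)/a)^d$ lies in $[0,d/a]$ for $x\ge1$. Hence H4′ holds with $\lambda=\frac12-\frac da>0$. Also $(n/a)^d\le t_n\le n^d$ for $n\ge1$.

Under H5, $\mathbb E[\eta_{n+1}|\mathcal F_n]=\mathbb E[\xi_{n+1}|\mathcal F_n]$ and $\|\eta_{n+1}\|^2\le2\|\epsilon_{n+1}\|^2+2\|\xi_{n+1}\|^2$, so that
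$$\mathbb E\beta_n\le\gamma\sqrt{C_\xi}\,n^{d-\mathsf b}+4\gamma^2\big(C_\epsilon n^{2(d-\mathsf a)}+C_\xi n^{2(d-\mathsf b)}\big).$$
The right side is summable, so H5′ holds.

Since $t_{n-1}$ is of exact order $n^d$, Theorem 2 and (5) give (i), (ii) and (iii). Finally, $s_n\ge(n/2)^{d+1}$, while convexity and (i) give
$$s_n\overline F(z_n)\le\sum_{k\ge\lfloor n/2\rfloor}k^d\,\overline F(\theta_k)\longrightarrow0.\qquad\square$$

Deterministic errors with $\sum_nn^d\|\eta_n\|<\infty$ satisfy H5′ under H4, so Corollary 4 of Aujol et al. (2019) is covered as well.

## 5 Application to Monte Carlo gradients

Assume H1, H2 and H4, and let $G_{n+1}$ be an average of $m_{n+1}$ draws. Suppose that, for a constant $K$,
$$\big\|\mathbb E[\eta_{n+1}\,|\,\mathcal F_n]\big\|+\mathbb E\big[\|\eta_{n+1}\|^2\,\big|\,\mathcal F_n\big]\le\frac K{m_{n+1}}\quad\text{a.s.}$$
This holds for conditionally independent unbiased draws whose variance is uniformly bounded. For Markov chain draws it is an assumption on the sampler; see Atchadé et al. (2017, Proposition 5) for bounds of this order.

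Then $\beta_n=O(n^{2d}/m_{n+1})$, and Corollary 3 applies whenever $\sum_nn^{2d}/m_{n+1}<\infty$. In particular, it applies to the batch sizes $m_n\sim n^{2d+1}(\ln n)^c$ discussed by Aujol et al. (2019, Section 5), for every $c>1$.

## A Detailed proofs

Four textbook facts are used. For the first three see Bauschke and Combettes (2011), and for the last see Williams (1991, Chapter 11).

- **(a)** If $\nabla f$ is $L$-Lipschitz, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
- **(b)** If $q-\|\cdot\|^2$ is proper and convex and $x$ minimizes $q$, then $q(x)+\|y-x\|^2\le q(y)$ for all $y$.
- **(c)** Under H1, $\mathrm{Prox}_{\gamma,g}$ is well defined and $1$-Lipschitz.
- **(d)** A nonnegative supermartingale converges almost surely to a finite limit.

### A.1 Intermediate result

The lemma below is the classical one-step inequality, written with an arbitrary center $u$.

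**Lemma 4.** *Assume H1 and H2. For $n\ge1$, we have $\|\Delta_{n+1}-\overline\Delta_n\|\le\|e_{n+1}\|$ and, for every $u\in\Theta$,*
$$\begin{aligned}2\gamma t_n^2\overline F(\theta_{n+1})+\|\Delta_{n+1}-u\|^2\le{}&2\gamma t_n(t_n-1)\overline F(\theta_n)+2\gamma t_n\overline F(u)\\&+\|\Delta_n-u\|^2-2\langle e_{n+1},\Delta_{n+1}-u\rangle.\end{aligned}\tag{8}$$

*Proof.* The first claim follows from (c). Let $y\in\Theta$. By (1), $\theta_{n+1}$ minimizes $2\gamma g+2\gamma\langle G_{n+1},\cdot\rangle+\|\cdot-\vartheta_n\|^2$, so (b) gives
$$2\gamma g(\theta_{n+1})+\|\theta_{n+1}-y\|^2\le2\gamma g(y)+\|\vartheta_n-y\|^2-2\gamma\langle G_{n+1},\theta_{n+1}-y\rangle-\|\theta_{n+1}-\vartheta_n\|^2.$$
By (a) at $\vartheta_n$, the convexity of $f$ and $\gamma L\le1$,
$$2\gamma f(\theta_{n+1})\le2\gamma f(y)+2\gamma\langle\nabla f(\vartheta_n),\theta_{n+1}-y\rangle+\|\theta_{n+1}-\vartheta_n\|^2.$$
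Adding the two inequalities yields
$$2\gamma\overline F(\theta_{n+1})+\|\theta_{n+1}-y\|^2\le2\gamma\overline F(y)+\|\vartheta_n-y\|^2-2\gamma\langle\eta_{n+1},\theta_{n+1}-y\rangle.$$
Take $y=\theta_n+(u-\theta_n)/t_n$ and multiply by $t_n^2$. By (3), $t_n(\theta_{n+1}-y)=\Delta_{n+1}-u$ and $t_n(\vartheta_n-y)=\Delta_n-u$. By convexity, $t_n\overline F(y)\le(t_n-1)\overline F(\theta_n)+\overline F(u)$. This gives (8). $\square$

### A.2 Proof of Proposition 1

Write $V_n=V_n(\theta_\star)$. Add (8) at $u=\theta_\star$, with weight $1-\lambda$, to (8) at $u=\theta_n$, with weight $\lambda$:
$$\begin{aligned}V_{n+1}\le{}&2\gamma\big(t_n^2-(1-\lambda)t_n\big)\overline F(\theta_n)+(1-\lambda)\|\Delta_n-\theta_\star\|^2\\&+\lambda(t_{n-1}-1)^2\|\theta_n-\theta_{n-1}\|^2-2\langle e_{n+1},\Delta_{n+1}-u_n\rangle.\end{aligned}$$
By H4′, $t_n^2-t_{n-1}^2\le2t_n(t_n-t_{n-1})\le(1-2\lambda)t_n$. Since $t_n\ge t_{n-1}\ge1$, it follows that
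$$t_n^2-(1-\lambda)t_n\le t_{n-1}^2-\lambda t_{n-1},\qquad(t_{n-1}-1)^2\le t_{n-1}^2-t_{n-1}.$$
Therefore
$$V_{n+1}+\lambda\frac{W_n}{t_{n-1}}\le V_n-2\langle e_{n+1},\Delta_{n+1}-u_n\rangle.\tag{9}$$
Together with $\|\Delta_{n+1}-\overline\Delta_n\|\le\|e_{n+1}\|$, this proves (6).

Inequality (9) holds for every value of $G_{n+1}$, and $V_n$ does not depend on that value. For $G_{n+1}=\nabla f(\vartheta_n)$ we have $e_{n+1}=0$ and $\Delta_{n+1}=\overline\Delta_n$, so (9) implies
$$(1-\lambda)\|\overline\Delta_n-\theta_\star\|^2+\lambda\|\overline\Delta_n-\theta_n\|^2\le V_n.$$
The convexity of $\|\cdot\|^2$ now gives (7). $\square$

### A.3 Proof of Theorem 2

**The energy converges.** Fix $\theta_\star\in\mathcal L$ and set
$$Y_n=1+V_n(\theta_\star)+\lambda\sum_{k=1}^{n-1}\frac{W_k}{t_{k-1}}.$$
The variables $Y_n$ and $\overline\Delta_n-u_n$ are finite and $\mathcal F_n$-measurable. We have $Y_n\ge1$ and, by (7), $2\|\overline\Delta_n-u_n\|\le1+V_n(\theta_\star)\le Y_n$. Hence (6) gives
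$$\mathbb E[Y_{n+1}\,|\,\mathcal F_n]\le(1+\beta_n)Y_n.$$
No integrability of $Y_n$ is needed here, since one may work on the events $\{Y_n\le j\}\in\mathcal F_n$, $j\ge1$. It follows that
$$\frac{Y_n}{Y_1\prod_{k=1}^{n-1}(1+\beta_k)},\qquad n\ge1,$$
is a nonnegative supermartingale starting from $1$. The product has a finite limit a.s. by H5′, so $Y_n$ has a finite limit a.s. by (d). Consequently, almost surely, $\sum_nW_n/t_{n-1}<\infty$ and $V_n(\theta_\star)$ converges.

Apply this to finitely many points of $\mathcal L$ whose affine hull contains $\mathcal L$. By (4), the function $\theta\mapsto V_n(\theta)-(1-\lambda)\|\theta\|^2$ is affine, so convergence at these points implies convergence on their affine hull. Thus, on a single event of probability one,
$$\sum_n\frac{W_n}{t_{n-1}}<\infty\qquad\text{and}\qquad V_n(\theta)\text{ converges for every }\theta\in\mathcal L.\tag{10}$$

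**The limit is zero for one minimizer.** Fix an outcome in this event. By (3) and (5),
$$2\gamma\overline F(\theta_n)+\|\Delta_n-\theta_n\|^2\le W_n.\tag{11}$$
H4′ gives $t_n\le1+n/2$, so $\sum_n1/t_n=\infty$ and (10) forces $\liminf_nW_n=0$. The sequence $\{\Delta_n\}$ is bounded by (4) and (10). Hence there are a point $\theta_\infty$ and a subsequence along which
$$W_n\to0\qquad\text{and}\qquad\Delta_n\to\theta_\infty.\tag{12}$$
Along this subsequence, (11) gives $\theta_n\to\theta_\infty$ and $\overline F(\theta_n)\to0$. Since $F$ is lower semicontinuous, $\theta_\infty\in\mathcal L$.

By (4) and (5), property (12) is equivalent, along any subsequence, to $V_n(\theta_\infty)\to0$. But $V_n(\theta_\infty)$ converges by (10), so (12) holds along the whole sequence. Then $\theta_n\to\theta_\infty$ by (11). The pathwise inequality (7), with $\theta_\star=\theta_\infty$, gives $\overline\Delta_n\to\theta_\infty$. Finally, $\theta_\infty$ is a random variable because it is the almost sure limit of the $\theta_n$. $\square$

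### A.4 Remark on variable steps

This remark is not used above. Lemma 4 concerns a single iteration, so it remains valid when (1) uses a step $\gamma_{n+1}>0$ with $\gamma_{n+1}L\le1$, and $e_{n+1}=\gamma_{n+1}t_n\eta_{n+1}$. Suppose that $c_k=\gamma_kt_{k-1}^2-\gamma_{k+1}t_k(t_k-1)\ge0$ for all $k\ge1$. Summing (8) at $u=\theta_\star\in\mathcal L$ gives
$$\begin{aligned}&\gamma_{n+1}t_n^2\overline F(\theta_{n+1})+\tfrac12\|\Delta_{n+1}-\theta_\star\|^2+\sum_{k=1}^nc_k\overline F(\theta_k)\\&\qquad\le\gamma_1\overline F(\theta_1)+\tfrac12\|\theta_1-\theta_\star\|^2+\sum_{k=1}^n\|e_{k+1}\|^2-\sum_{k=1}^n\langle e_{k+1},\overline\Delta_k-\theta_\star\rangle.\end{aligned}$$
If the two series on the right converge, the three terms on the left are bounded, and so is $\|\overline\Delta_n\|\le\|\Delta_{n+1}\|+\|e_{n+1}\|$. This recovers the deterministic Theorem 1 of Aujol et al. (2019), by essentially their argument.
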